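\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Id}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Hh}{\mathcal H^2}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{Excitatory and inhibitory networks in the stable asynchronous state:\\ the global inverse problem from the noise of two synaptic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider dense uncorrelated random networks of excitatory and inhibitory leaky integrate-and-fire neurons, whose synapses are depressing or facilitating according to their target. In the asynchronous state the two global synaptic fields are constant in the thermodynamic limit, and cannot reveal the structure of the network. We prove that their finite-size noise does reveal it. Suppose that the state is linearly stable, that all neurons are driven uniformly above threshold with a bounded density of periods, that the mean fields are nonzero, and that the coupling and synaptic constants are known. Then the means and the limiting spectral matrix of two different weighted averages of the fields determine the fraction of inhibitory neurons and both in-degree distributions. They also determine the weights and the distribution of the external currents, taken independent of type and degree. Neither weak coupling nor a parametric form is assumed. For a known common current, and given rough bounds on degrees and frequencies, a linear least-squares procedure reconstructs these structural data from one spontaneous recording of the two fields. It is consistent as first the size and then the duration tend to infinity, and finally the regularization is removed.
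\end{abstract}

\maketitle

\section{Introduction}

Much of what is recorded from the brain is an average over very many neurons, and one would like to read structural information, such as the amount of inhibition, from these averages \cite{Gao}. For leaky integrate-and-fire (LIF) neurons with short-term plasticity, Burioni {\it et al.}\ \cite{BCDLV,long} turned this wish into a {\sl global inverse problem}: to recover the in-degree distribution from the average synaptic field, by means of a Heterogeneous Mean-Field (HMF) description. Di Volo {\it et al.}\ \cite{source} extended the method to two populations, where the unknowns are the inhibitory fraction $f_I$ and two distributions $P_E$, $P_I$. Later work added an unknown distribution $Q$ of external currents and treated imaging data \cite{Adam,Chicchi}.

These schemes are supported by numerical tests, and they all rely on the time dependence of the mean field. As noted in \cite{BCDLV}, the inversion fails when no neuron is locked, because the field is then constant. The limitation is serious. In the simulations of \cite{source} the oscillations disappear at large $f_I$, and asynchronous activity is common in the cortex \cite{Renart}. A better algorithm cannot help, since two constants do not determine a distribution.

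A network of $N$ neurons, however, fluctuates around its mean field at order $N^{-1/2}$. Klinshov and Kirillov computed the spectrum of this shot noise for quadratic integrate-and-fire neurons \cite{KK} (see also \cite{KGZK}), and our formula for the spectrum is a two-population analogue of theirs. Inverting the formula is a nonlinear problem, because the unknown distributions fix both the source of the noise and the feedback that filters it. Related inverse results use other data or have other aims. The frequency distribution of incoherent oscillators can be recovered from their response to external forcing \cite{YT,CY}. Effective couplings can be recovered from the covariances between all units or populations \cite{Albada,WM}. Finitely many parameters of a neural mass model can be fitted to a macroscopic signal \cite{RP}.

In this paper we show that the spontaneous noise of two global signals, together with their means, determines $f_I$, $P_E$, $P_I$ and $Q$. The result concerns dense uncorrelated networks with known coupling and synaptic constants, in the limit $N\to\infty$. It holds for every linearly stable asynchronous state with nonzero mean fields in which all neurons are driven uniformly above threshold and the periods have a bounded density. The mechanism is a feature of the model of \cite{source}: the same axon makes depressing synapses on excitatory cells and facilitating synapses on inhibitory ones \cite{MWT,TUM}. In \cite{source} this leads to an approximate proportionality $Y_I\approx\gamma Y_E$ between the two fields. For the noise we find an exact relation, frequency by frequency, and we prove that its deviation from proportionality encodes the connectivity.

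The model is defined in Sec.~\ref{model}. In Sec.~\ref{hmf} we describe the asynchronous state and its response, and exhibit classes of networks that satisfy our assumptions. In Sec.~\ref{noise} we derive the noise from the spiking dynamics. The relation between the two fields and the uniqueness theorem for it are the subject of Sec.~\ref{relation}. In Sec.~\ref{inverse} we solve the inverse problem and give a reconstruction procedure. Limitations and open questions are collected in Sec.~\ref{concl}.

\section{LIF neurons with depressing and facilitating synapses}
\label{model}

Neuron $i=1,\dots,N$ has a type $b_i\in\{E,I\}$, an in-degree density $k_i\in(0,1]$ and an external current $a_i$. These triples are independent copies of a triple $(b,k,a)$. The type is $I$ with probability $f_I\in(0,1)$ and $E$ with probability $f_E=1-f_I$. Given the type, $k$ has law $P_b$. The current $a$ is independent of $(b,k)$ and has a compactly supported law $Q$. The case considered in \cite{source} is that of a common current, $Q=\delta_a$.

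Given the triples, each neuron $i$ independently chooses $\lfloor k_i(N-1)\rfloor$ presynaptic partners, uniformly among the other neurons. We write $e_{ij}=1$ if $j$ is chosen and $e_{ij}=0$ otherwise. With $s_E=1$, $s_I=-1$ and $s_j=s_{b_j}$, the potentials obey
\begin{equation}
\dot v_i=a_i-v_i+J_i,\qquad J_i=\frac gN\sum_j e_{ij}\,s_j\,y_j^{b_i}.
\end{equation}
When $v_i$ reaches $1$, the neuron fires and $v_i$ is reset to $0$.

The synapses from neuron $j$ to targets of type $c$ follow the model of \cite{TUM}. They have available, active and inactive resources $x_j^c$, $y_j^c$, $z_j^c$. Dropping the indices, between the spikes of $j$ we have
\begin{equation}
\dot y=-\kappa y,\qquad \dot x=z/\tau_r^c,\qquad x+y+z=1,\qquad \kappa=1/\tau_{\rm in}.
\end{equation}
A spike transfers the amount $ux$, called the {\sl release}, from $x$ to $y$. Here $u$ and $x$ are evaluated just before the spike. For $c=E$ one has $u=U$. For $c=I$ one has $\dot u=-u/\tau_f$ between spikes, and $u$ increases by $U_f(1-u)$ at each spike. The constants $g>0$, $\tau_r^c>\tau_{\rm in}>0$, $\tau_f>0$ and $U,U_f\in(0,1)$ are arbitrary and are regarded as known.

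The global fields received by the two populations form the column vector
\begin{equation}
Y^N=\begin{pmatrix}Y^N_E\\ Y^N_I\end{pmatrix}=\frac1N\sum_j s_jy_j,\qquad y_j=\begin{pmatrix}y_j^E\\ y_j^I\end{pmatrix}.
\end{equation}
Throughout, $\Id$ is the $2\times2$ identity matrix and $C$ is a constant that may change from line to line.

\section{Heterogeneous mean field in the asynchronous state}
\label{hmf}

A neuron with constant total current $h>1$ fires with period $T(h)=\ln[h/(h-1)]$. A fraction $(\tau_re^{-t/\tau_r}-\tau_{\rm in}e^{-t/\tau_{\rm in}})/(\tau_r-\tau_{\rm in})$ of a release is still unavailable after a time $t$. Summing over past spikes, the release $A_c(T)$ of a periodic neuron satisfies
\begin{equation}
\label{A}
\frac1{A_c}=\frac1{u_c}+\frac1{\tau_r^c-\tau_{\rm in}}\left[\frac{\tau_r^c}{e^{T/\tau_r^c}-1}-\frac{\tau_{\rm in}}{e^{T/\tau_{\rm in}}-1}\right],
\qquad u_E=U,\quad \frac1{u_I}=1+\frac{e^{T/\tau_f}-1}{U_f}.
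\end{equation}
Let $A=(A_E,A_I)^{\top}$. The ratio $\gamma=A_I/A_E$ is the scale factor between the fields considered in \cite{source}. By (\ref{A}), $\gamma$ is meromorphic on $\mathbb C$, it is analytic and positive on $(0,\infty)$, and
\begin{equation}
\label{gamma}
\gamma(T)\sim (U_f/U)\,e^{-T/\tau_f}\qquad(T\to+\infty).
\end{equation}

The time average of $y$ is $A/(\kappa T)$. An {\sl asynchronous state} is a vector $\bar Y$ such that $h=a+gk\bar Y_b>1$ almost surely and, with $T=T(h)$,
\begin{equation}
\label{self}
\bar Y=\Ex\left[s_bA(T)/(\kappa T)\right].
\end{equation}
Our first assumption is the following.

\medskip\noindent
{\bf (A1)} The current $h$ is bounded away from $1$ and has a bounded density, and $\bar Y_E\ne0$, $\bar Y_I\ne0$.
\medskip

The period then has a bounded density $p$, with compact support in $(0,\infty)$. We also need the row vector $\mu=(\mu_E,\mu_I)$ of signed, degree-weighted densities,
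\begin{equation}
\label{mu}
\mu_c(T')\,dT'=s_c\,g\,\Ex\left[k\,;\ b=c,\ T\in dT'\right].
\end{equation}

To describe the response, lengthen a single interspike interval of a periodic train. Let $\beta_l(T)\in\mathbb R^2$ be the derivative, with respect to this interval, of the release $l$ spikes later, where $l=0$ is the spike that closes the interval. Put $B(T,\zeta)=\sum_{l\ge0}\beta_l(T)\zeta^l$.

\begin{lemma}
\label{lembeta}
For each $T_+$ there are $C,\vartheta>0$ such that $|\beta_l(T)|\le C(e^{-\vartheta l}+Te^{-\vartheta Tl})$ for $0<T\le T_+$.
\end{lemma}

\begin{proof}
From just before a spike to just before the next one, $\mathbf r=(x,y,z)$ is multiplied by a stochastic matrix that depends smoothly on $u$ and on the interval. On the periodic orbit $u\ge u_0>0$, and from each of the three states the probability of ending in $z$ is at least $T/C$. Hence the matrix contracts vectors of zero sum by a factor $1-T/C$ in the $\ell^1$ norm. Denote by primes the derivatives with respect to the lengthened interval. They are bounded at $l=0$, and
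\[
|u'_{l+1}|\le(1-U_f)|u'_l|,\qquad |\mathbf r'_{l+1}|\le(1-T/C)|\mathbf r'_l|+C|u'_l|.
\]
Thus $|\mathbf r_l'|\le Ce^{-\vartheta Tl}$ for small $\vartheta$. The probability of recovery during one period is $O(T)$, so $|x'_{l+1}|\le(1-u_0)|x'_l|+C|u'_l|+CT|\mathbf r'_l|$. Since the release is $ux$, the claim follows after decreasing $\vartheta$.
\end{proof}

For $\re\lambda>0$ write $\zeta=e^{-\lambda T}$ and $\Pi(\lambda)=(1+\lambda)(\kappa+\lambda)$, and define
\begin{equation}
\label{K}
K(\lambda,T)=\frac{(e^T-1)(1-e^{-T}\zeta)}{T\,\Pi(\lambda)}\left[\frac{\lambda A(T)}{1-\zeta}-B(T,\zeta)\right],\qquad
\chi_\nu(\lambda)=\int K(\lambda,T)\,\nu(T)\,dT.
\end{equation}
Here $\nu$ is any {\sl trial density}, by which we mean a real, square integrable row vector with compact support in $(0,\infty)$. Thus $\chi_\nu$ is a $2\times2$ matrix. We shall see in Sec.~\ref{noise} that $K$ is the phase-averaged linear response of $y$ to the input current. It extends the classical response of LIF populations \cite{Knight,AvV} to plastic synapses. Our second assumption is linear stability, in the following form.

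\medskip\noindent
{\bf (A2)} The inverse $G(\lambda)=[\Id-\chi_\mu(\lambda)]^{-1}$ exists and is bounded on $\re\lambda>0$.
\medskip

A state satisfying (A1) and (A2) is called {\sl admissible}. Part (a) of the next statement shows that a large class of networks, at any coupling, can be made admissible by a constant bias.

\begin{proposition}
\label{exist}
Let $f_I\ne1/2$. In each of the following cases an asynchronous state exists, and every such state is admissible.

(a) $Q=\delta_a$, the laws $P_E,P_I$ have $C^2$ densities on $[0,1]$ that vanish at $1$, and $a$ is large enough.

(b) $Q$ has a $C^2$ density on $\mathbb R$ with compact support in $(1,\infty)$, the laws $P_E,P_I$ are arbitrary, and $g$ is small enough.
\end{proposition}

\begin{proof}
In both cases the right side of (\ref{self}) maps $[-1,1]^2$ continuously into itself. So a solution exists, and all solutions lie in this square.

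(a) As $a\to\infty$ we have $T\sim1/a$ and $A=O(1/a)$. By (\ref{A}), $\bar Y_c\to(1-2f_I)\tau_{\rm in}/(\tau_{\rm in}+\tau_r^c)\ne0$, which gives (A1). Write
\[
K=\frac{e^T-1}{T\,\Pi}\left[\lambda e^{-T}A-(1-e^{-T}\zeta)B+\frac{\lambda(1-e^{-T})A}{1-\zeta}\right].
\]
By Lemma \ref{lembeta}, $B$ is bounded, and $|1-e^{-T}\zeta|\le T|1+\lambda|$. So the first two terms contribute $O(1/a)$, uniformly in $\lambda$. The third does too if $|\lambda|\le a$, because then $|1-\zeta|\ge|\lambda|T/C$.

For $|\lambda|>a$, the third term contributes to column $b$ of $\chi_\mu$ the quantity
\[
\frac{\lambda}{\Pi}\sum_{l\ge0}\int_0^1F(k)\,e^{-l\lambda T_b(k)}\,dk,\qquad T_b(k)=T(a+gk\bar Y_b).
\]
The function $F$ contains the factor $kP_b(k)$, so it vanishes at both ends. Moreover $\|F\|_{C^2}=O(a^{-2})$ and $\|1/T_b'\|_{C^2}=O(a^2)$. Two integrations by parts bound the $l$th integral by $Ca^{-2}\min\{1,(a^2/l|\lambda|)^2\}$, and the sum by $Ca^{-2}(1+a^2/|\lambda|)$. Hence $\sup|\chi_\mu|=O(1/a)$, which gives (A2).

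(b) As $g\to0$, $\bar Y$ tends to $(1-2f_I)$ times a positive vector, and (A1) follows. In the variable $h$, each $\mu_b/g$ is a weighted mixture of translates of $Q$, so $\|\mu\|_{C^2}=O(g)$. The same splitting, with integration by parts in $T$ when $|\lambda|$ is not small, gives $\sup|\chi_\mu|=O(g)$.
\end{proof}

We use some standard facts about the Hardy space $\Hh$ of Laplace transforms of functions in $L^2(0,\infty)$ \cite{Koosis}. Its elements have square integrable nontangential limits on the imaginary axis. They are bounded on each half-plane $\re\lambda\ge\sigma>0$ and vanish as $\lambda\to+\infty$. Multiplication by a bounded holomorphic function preserves $\Hh$. If $\varpi\in L^2(\mathbb R)$, the Cauchy integral $\int\varpi(\omega')(\lambda-i\omega')^{-1}d\omega'$ belongs to $\Hh$. At almost every point $i\omega$ it has nontangential limits from the right and from the left, whose difference is $2\pi\varpi(\omega)$. We mark these limits by the superscripts $+$ and $-$. A value on the axis without superscript is the limit from the right.

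\begin{lemma}
\label{lemH}
Let $\nu$ be a trial density vanishing for $T>2\pi/\omega_1$. Put
\[
H_\nu=\Pi\,(\Id-\chi_\nu),\qquad m_\nu(T)=\frac{\cosh T-1}{T}A(T)\nu(T),\qquad \Gamma_\nu=\int\frac{\sinh T}{T}A(T)\nu(T)\,dT.
\]
Then $\chi_\nu\in\Hh$, and the following hold for all small $\sigma>0$.

(a) $H_\nu$ extends holomorphically to $\Omega=\{\re\lambda>-\sigma\}\setminus\{i\omega:|\omega|\ge\omega_1\}$. For almost every $\omega>0$,
\begin{equation}
\label{jump}
H_\nu^+(i\omega)-H_\nu^-(i\omega)=-4\pi i\sum_{n\ge1}m_\nu(2\pi n/\omega).
\end{equation}

(b) The function $D_\nu(\lambda)=H_\nu(\lambda)-H_\nu(-\lambda)$ extends holomorphically to the whole strip $|\re\lambda|<\sigma$, where it equals $2\lambda[(1+\kappa)\Id-\Gamma_\nu]+O(1)$.
\end{lemma}

\begin{proof}
The identity $(e^T-1)(1-e^{-T}\zeta)/(1-\zeta)=\sinh T+(\cosh T-1)\coth(\lambda T/2)$ gives
\begin{equation}
\label{split}
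\Pi\chi_\nu=\mathcal C+\lambda\Gamma_\nu+R,\qquad \mathcal C(\lambda)=\int\lambda\coth(\lambda T/2)\,m_\nu(T)\,dT.
\end{equation}
The remainder $R$ comes from $B$. By Lemma \ref{lembeta} it is bounded and holomorphic for $\re\lambda>-\sigma$. The function $\mathcal C$ is even, which proves (b). Next we insert the expansion
\[
\lambda\coth(\lambda T/2)=\frac2T+\sum_{n\ne0}\frac{\lambda^2}{\pi in\,(\lambda-2\pi in/T)}
\]
and substitute $\omega'=2\pi n/T$ in the $n$th term. This yields
\[
\mathcal C(\lambda)=2\int\frac{m_\nu}{T}\,dT+\lambda^2\int\frac{\varpi(\omega')\,d\omega'}{\lambda-i\omega'},\qquad
\varpi(\omega)=\frac{2\,\mathrm{sgn}\,\omega}{i\omega^2}\sum_{n\ge1}m_\nu(2\pi n/|\omega|).
\]
The $n$th term of $\varpi$ has $L^2$ norm $O(n^{-3/2})$, so $\varpi\in L^2$. Also $\varpi=0$ on $(-\omega_1,\omega_1)$. This proves (a). Dividing (\ref{split}) by $\Pi$ shows that $\chi_\nu\in\Hh$.
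\end{proof}

\section{Dynamical effects of the finite size}
\label{noise}

Fix an admissible state, and let $h_i$ and $T_i$ be the current and period of neuron $i$ in that state. We start the network as follows. Draw independent phases $\theta_i$, uniform on $[0,1)$. At $t=0$, neuron $i$ and its outgoing synapses are in the state they would have if the neuron had always fired at the {\sl free} times $(n-\theta_i)T_i$, $n\in\mathbb Z$. Let $y_i^0(t)$ be the periodic output of this free train, and call $(b_i,k_i,a_i,\theta_i)$ the {\sl mark} of the neuron. Define
\[
\xi^N=\sqrt N\,(Y^N-\bar Y),\qquad \eta^N=\frac1{\sqrt N}\sum_j(s_jy_j^0-\bar Y).
\]

By (\ref{self}) and the central limit theorem in Hilbert space, $\eta^N$ converges in law in each $L^2(0,L)$ to a centered stationary Gaussian process $\eta$. The $n$th Fourier coefficient of $y^0$ is $A\,e^{2\pi in\theta}/(\kappa T+2\pi in)$. Hence $\eta=\eta_0+\eta_1$, where $\eta_0$ is a random constant and $\eta_1$ has covariance $\int e^{i\omega t}S_0(\omega)\,d\omega$, with
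\begin{equation}
\label{S0}
S_0(\omega)=\frac1{2\pi(\kappa^2+\omega^2)}\sum_{n\ge1}\frac1n\,\big(pAA^{\top}\big)(2\pi n/|\omega|).
\end{equation}
The ratio of the largest to the smallest $n$ that contributes is bounded, so $S_0$ is bounded.

By (A2) and Lemma \ref{lemH}, $G-\Id=G\chi_\mu$ is the Laplace transform of a real kernel $\rho\in L^2(0,\infty)$. Below, convolutions are over $[0,t]$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(0,\infty)$. The next theorem is in the tradition of fluctuation theorems for mean-field dynamics \cite{BH,BBW}. We give a direct proof, since the threshold makes the interaction discontinuous.

\begin{theorem}
\label{clt}
Let the network start from an admissible state as described above.

(a) For each $L$ there are a constant $C$ and events $\mathcal E_N$, with probability tending to $1$, such that
\[
\Ex\left[\,|\langle\xi^N-\eta^N-\rho*\eta^N,\phi\rangle|^2\,;\,\mathcal E_N\right]\le CN^{-1/3}\|\phi\|_{C^1}^2
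\]
for every $\phi\in C^1([0,\infty);\mathbb R^2)$ that vanishes on $[L,\infty)$.

(b) The limit $\xi=\eta+\rho*\eta$ satisfies $\xi(t)=\xi_0+\xi_1(t)+o(1)$ in mean square as $t\to\infty$. Here $\xi_0$ is a random constant, and $\xi_1$ is a stationary Gaussian process with the bounded spectral density
\begin{equation}
\label{S}
S(\omega)=G(i\omega)\,S_0(\omega)\,G(i\omega)^*.
\end{equation}
\end{theorem}

\begin{proof}
Put $\ell=N^{-1/3}$ and $\delta_i=J_i-gk_i\bar Y_{b_i}$. Let $\delta^0_i$ be the same quantity with each $y_j$ replaced by $y_j^0$. We may take $N$ large.

{\it Step 1: concentration.} Given the mark of $i$ and its set of partners, the marks of the partners are independent and have their original law. Up to $O(1/N)$, therefore, $\delta_i^0(t)$ is a centered sum of at most $N$ independent terms of size $O(1/N)$. Cover $[-1,L+1]$ by cells of length $\ell$. Let $\mathcal E_N$ be the event that every cell contains at most $CN\ell$ free spikes, and that all $|\delta_i^0|$ and $N^{-1/2}|\eta^N|$ are at most $C\ell$ at the endpoints of the cells. By Hoeffding's inequality and a union bound, its complement has probability at most $CN^2e^{-N\ell^2/C}$. On $\mathcal E_N$ these functions vary by $O(\ell)$ within a cell, so they are $O(\ell)$ on all of $[0,L]$. The pathwise estimates below are made on $\mathcal E_N$.

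{\it Step 2: the inputs stay close to their mean.} Let $\Lambda(t)=\int_0^t\max_i|\delta_i|$. Fix $t\le L$ such that $\Lambda(t)$ is below a small constant. Consider one neuron, drop its index, and set its $\delta$ to zero outside $[0,t]$. This does not change $y$ on $[0,t]$. Put $V(t')=\int_{-\infty}^{t'}e^{-(t'-t'')}\delta(t'')\,dt''$, so that $|V|\le\Lambda(t)$.

Let $t_n$ be the free spike times and $t_n+d_n$ the true ones, with $d_n=0$ for $n\le0$. The true interval $\Delta_n=T+d_n-d_{n-1}$ satisfies the threshold condition
\begin{equation}
\label{thr}
h\,(e^{-T}-e^{-\Delta_n})+V(t_n+d_n)-e^{-\Delta_n}V(t_{n-1}+d_{n-1})=0.
\end{equation}
By (A1), $|\Delta_n-T|\le C\Lambda(t)$. Only a bounded number of spikes matter, so their times and releases all change by $O(\Lambda(t))$. Hence $|y(t)-y^0(t)|\le C\Lambda(t)$, unless a free spike lies within $C\Lambda(t)$ of $t$. Counting the exceptional neurons by Step 1, we get
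\[
\frac1N\sum_j|y_j(t)-y_j^0(t)|\le C(\Lambda(t)+\ell),\qquad\text{and so}\qquad \max_i|\delta_i(t)|\le C(\Lambda(t)+\ell).
\]
Since $\Lambda$ is continuous, Gronwall's inequality shows that on all of $[0,L]$
\begin{equation}
\label{apriori}
\max_i|\delta_i|+\frac1N\sum_j|y_j-y_j^0|+|Y^N-\bar Y|\le C\ell.
\end{equation}

{\it Step 3: response of one neuron.} Take $t=L$ in Step 2. By (\ref{apriori}), both $V$ and its Lipschitz constant are $O(\ell)$. Since $he^{-T}=1/(e^T-1)$, Eq.~(\ref{thr}) gives
\[
d_n-d_{n-1}=w(t_n)+O(\ell^2),\qquad w(t)=-(e^T-1)\left[V(t)-e^{-T}V(t-T)\right].
\]
Let $\varphi$ be a test function as in (a), with $\|\varphi\|_{C^1}\le1$. A unit release at time $t$ is weighted in $\langle y,\varphi\rangle$ by the $C^2$ function $\Phi(t)=\int_t^\infty e^{-\kappa(t'-t)}\varphi(t')\,dt'$. Taylor's formula gives
\begin{equation}
\label{lin}
\langle y-y^0,\varphi\rangle=\sum_{n\ge1}\sum_{l\ge0}w(t_n-lT)\left[\beta_l\cdot\Phi(t_n)+A\cdot\Phi'(t_n)\right]+O(\ell^2).
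\end{equation}
The sum has a bounded number of nonzero terms. It equals $\int_0^L\psi\,\delta\,dt$ for a function $\psi$, with $|\psi|\le C$, that depends only on $\varphi$ and on the mark.

To average $\psi$ over the phase, regard $\delta$ as a fixed function. The average replaces the sum over $t_n$ by $T^{-1}\int dt$. After an integration by parts it becomes
\[
\frac1T\int_0^\infty\sum_{l\ge0}\big(\beta_lw-Aw'\big)(t-lT)\cdot\Phi(t)\,dt=\langle\mathcal K_T*\delta,\varphi\rangle,
\]
where $\mathcal K_T$ is a bounded kernel whose Laplace transform is the function $K(\lambda,T)$ of (\ref{K}). Put $\mathcal K=\int\mathcal K_T\,\mu(T)\,dT$. Its transform is $\chi_\mu$. Denote the adjoint of convolution by $\mathcal K^\dagger\varphi(t)=\int_0^\infty\mathcal K(t')^{\top}\varphi(t+t')\,dt'$.

{\it Step 4: sum over the network.} Multiply (\ref{lin}) by $s_i/N$, sum over $i$, and insert
\[
\delta_i=gk_i\,(Y^N-\bar Y)_{b_i}+\frac gN\sum_j(e_{ij}-k_i)s_j\,(y_j^0)^{b_i}+\frac gN\sum_j(e_{ij}-k_i)s_j\,(y_j-y_j^0)^{b_i}.
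\]
We estimate the three resulting terms in mean square.

In the first term, $(Y^N-\bar Y)_b$ is multiplied by $gN^{-1}\sum_{i:b_i=b}s_ik_i\psi_i$. This is an average of independent functions, with mean $(\mathcal K^\dagger\varphi)_b$ and variance $O(1/N)$. By (\ref{apriori}) the term equals $\langle Y^N-\bar Y,\mathcal K^\dagger\varphi\rangle$, up to an error of mean square $O(\ell^2/N)$.

Given the marks, the rows of $(e_{ij})$ are independent, and $\Ex\,e_{ij}=k_i+O(1/N)$ for $j\ne i$. The second term is thus $N^{-2}$ times a sum over $i$ of independent variables. Each has mean $O(1)$ and, being a sum sampled without replacement, variance $O(N)$. The mean square of this term is $O(N^{-2})$.

The third term is $gN^{-1}\sum_{j,b}s_j\int\Upsilon_j^b\,(y_j-y_j^0)^b\,dt$, where $\Upsilon_j^b=N^{-1}\sum_{i:b_i=b}s_i\psi_i(e_{ij}-k_i)$. Independence of the rows gives $\Ex|\Upsilon_j^b(t)|^2\le C/N$. Since the $y_j$ are bounded, (\ref{apriori}) gives $N^{-1}\sum_j|y_j-y_j^0|^2\le C\ell$. By the Cauchy--Schwarz inequality the mean square of this term is $O(\ell/N)$.

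After multiplication by $\sqrt N$ we obtain $\langle\xi^N,\varphi-\mathcal K^\dagger\varphi\rangle=\langle\eta^N,\varphi\rangle$, up to an error of mean square $O(N\ell^4+\ell)=O(N^{-1/3})$. Now take $\varphi=\phi+\rho^\dagger\phi$. It vanishes after $L$, it satisfies $\|\varphi\|_{C^1}\le C\|\phi\|_{C^1}$, and $\varphi-\mathcal K^\dagger\varphi=\phi$. This proves (a).

{\it Step 5: long times.} Let $\xi_1(t)=\eta_1(t)+\int_0^\infty\rho(t')\eta_1(t-t')\,dt'$, which has the spectral density (\ref{S}). The part of the integral with $t'>t$ has variance at most $C\sup|S_0|\int_t^\infty|\rho|^2$, which tends to $0$. It remains to treat $\eta_0$. By Lemma \ref{lemH}, $G$ is meromorphic near $0$, and by (A2) it has no pole there. Thus $[G(\lambda)-G(0)]/\lambda\in\Hh$. This is the transform of $\Id+\int_0^t\rho-G(0)$. That function and its derivative lie in $L^2$, so it tends to $0$. Hence (b) holds with $\xi_0=G(0)\eta_0$.
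\end{proof}

\section{Relation between the fluctuations of the two activity fields}
\label{relation}

Let $2\pi/\omega_0$ be the largest point of the support of $p$, so that $\omega_0$ is the lowest firing frequency. For $0<\omega<2\omega_0$ only the term $n=1$ contributes to (\ref{S0}), and
\begin{equation}
\label{rank}
S(\omega)=\frac{p(T)}{2\pi(\kappa^2+\omega^2)}\,\big[G(i\omega)A(T)\big]\big[G(i\omega)A(T)\big]^*,\qquad T=\frac{2\pi}\omega.
\end{equation}
In the lowest octave the two fields are therefore perfectly coherent. The reason is that the noise at frequency $\omega$ originates only in neurons of period $2\pi/\omega$, and all of them, whatever their type, release onto the two populations in the same ratio. The row vector $\alpha(\omega)=(\gamma(2\pi/\omega),-1)$ annihilates $A(2\pi/\omega)$, so
\begin{equation}
\label{rel}
\alpha(\omega)\,[\Id-\chi_\mu(i\omega)]\,S(\omega)=0\qquad\text{for almost every }\omega\in(0,2\omega_0).
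\end{equation}

Without the feedback $\chi_\mu$, this would say that the Fourier components obey $Y_I=\gamma Y_E$. With the feedback it is a {\sl linear} equation for $\mu$, in which the intensity of the noise plays no role. Eliminating a common source between two channels is the idea behind blind channel identification \cite{Xu}. Here the unknown is a pair of arbitrary functions, and the question is whether the resulting equation determines both of them. The next theorem shows that it does. The matrix $X$ will account for unknown recording weights.

\begin{theorem}
\label{rigid}
Let $\mu$ and $G$ belong to an admissible state. Let $\nu$ be any trial density, and let $X$ be a real $2\times2$ matrix whose rows sum to $1$. Suppose that
\begin{equation}
\label{hyp}
\alpha(\omega)\,[\Id-\chi_\nu(i\omega)]\,X\,G(i\omega)\,A(2\pi/\omega)=0
\end{equation}
on a set of frequencies $\omega>0$ of positive measure. Then $X=\Id$ and $\nu=\mu$.
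\end{theorem}

No sign, stability or self-consistency is required of $\nu$. We use the Luzin--Privalov theorem \cite{LP}: a function meromorphic in a disc, with nontangential limit zero on a boundary set of positive measure, vanishes identically. By conformal mapping the same is true in a half-plane or a strip.

\begin{proof}
Let $2\pi/\omega_1$ be the largest point in the union of the supports of $\mu$ and $\nu$. Apply Lemma \ref{lemH} to both, with the same $\sigma$ and $\Omega$. The matrix
\[
\Theta=(\Id-\chi_\nu)XG=H_\nu XH_\mu^{-1}
\]
is meromorphic on the connected domain $\Omega$, which contains $0$. By (A2), $\Theta-X\in\Hh$.

{\it Step 1: $\Theta$ is a scalar.} With $\gamma=\gamma(2\pi i/\lambda)$, the function
\[
(\gamma,-1)\,\Theta\,(1,\gamma)^{\top}=\Theta_{EI}\,\gamma^2+(\Theta_{EE}-\Theta_{II})\,\gamma-\Theta_{IE}
\]
is meromorphic on $\Omega\setminus\{0\}$. By (\ref{hyp}) and the Luzin--Privalov theorem it vanishes identically. Evaluate it at $\lambda=i\omega$ and let $\omega\downarrow0$. By (\ref{gamma}), $\gamma$ is nonzero but smaller than every power of $\omega$, while the entries of $\Theta$ have at most a pole. Thus $\Theta_{IE}$ vanishes to infinite order at $0$, and so it vanishes identically. Dividing by $\gamma$ and repeating the argument gives $\Theta_{EE}=\Theta_{II}$, and then $\Theta_{EI}=0$.

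Hence $\Theta=q\Id$ for a scalar function $q$. Letting $\lambda\to+\infty$ shows that $X$ is a multiple of $\Id$, so $X=\Id$. We have obtained
\begin{equation}
\label{q}
H_\nu=qH_\mu\ \text{ on }\Omega,\qquad q-1\in\Hh,\qquad q(\bar\lambda)=\overline{q(\lambda)}.
\end{equation}

{\it Step 2: $q$ is even.} The following holds for almost every $\omega\in(\omega_1,2\omega_1)$. Only $n=1$ contributes to the jump (\ref{jump}), and $\alpha=\alpha(\omega)$ annihilates that term. Therefore $\alpha H_\mu^-=\alpha H_\mu^+$ and $\alpha H_\nu^-=\alpha H_\nu^+$. The row $\alpha H_\mu^+$ is nonzero, because $H_\mu^+$ is invertible by (A2). Multiply (\ref{q}) by the fixed row $\alpha$ and let $\lambda\to i\omega$ from either side. We find that $q^-$ exists and equals $q^+$. The jump of (\ref{q}) then reads
\[
m_\nu(2\pi/\omega)=q^+(i\omega)\,m_\mu(2\pi/\omega).
\]
By the choice of $\omega_1$, there is a set of such $\omega$ of positive measure on which these two real matrices are not both zero. On that set $m_\mu\ne0$, and so $q^+$ is real.

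The function $q(\lambda)-q(-\lambda)$ is meromorphic for $0<\re\lambda<\sigma$. On the set just found its nontangential limit is $q^+-\overline{q^-}=0$. By the Luzin--Privalov theorem, $q(\lambda)=q(-\lambda)$.

{\it Step 3: $q=1$.} Since $q$ is even, (\ref{q}) gives $D_\nu=qD_\mu$ for $0<|\re\lambda|<\sigma$. By Lemma \ref{lemH}(b), the $(I,E)$ entries of $D_\nu$ and $D_\mu$ are holomorphic in the whole strip $|\re\lambda|<\sigma$. They equal $-2\lambda(\Gamma_\nu)_{IE}+O(1)$ and $-2\lambda(\Gamma_\mu)_{IE}+O(1)$, and $(\Gamma_\mu)_{IE}>0$ because $f_E>0$. Thus $q$ extends meromorphically across the entire imaginary axis, and it is bounded in the strip for large $|\lambda|$. It has no pole on the axis, since $q^+$ is locally square integrable. It is holomorphic for $\re\lambda>0$ and bounded for $\re\lambda\ge\sigma/2$. Extended to the left by evenness, $q$ is a bounded entire function with limit $1$ at $+\infty$. By Liouville's theorem, $q=1$.

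{\it Step 4: conclusion.} Now $H_\nu=H_\mu$, and (\ref{jump}) gives $\sum_{n\ge1}m_{\nu-\mu}(nT)=0$ for almost every $T$. Suppose that $\nu\ne\mu$, and let $T_2$ be the largest point of the support of $\nu-\mu$. For $T>T_2/2$ only $n=1$ contributes, so $\nu=\mu$ there. This contradicts the choice of $T_2$.
\end{proof}

The difference between the two plasticity rules enters in Step 1. If the rules were the same, the two fields would coincide and (\ref{rel}) would be empty.

\section{The inverse problem without synchrony}
\label{inverse}

Suppose that two different weighted averages of the fields are recorded. The signal is $MY^N$, where $M$ is an unknown invertible real matrix whose rows sum to $1$. An example is the total field $f_EY_E+f_IY_I$ used in \cite{source}, recorded together with $Y_E$. By Theorem \ref{clt}, in the limit the signal has mean $M\bar Y$ and spectral matrix $N^{-1}MSM^{\top}$. The size $N$ is not assumed to be known.

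\begin{theorem}
\label{main}
Consider two networks as in Sec.~\ref{model}, with the same coupling and synaptic constants. Let them be in admissible states and be observed through matrices $M$ and $\tilde M$ as above. Suppose that, for some constant $\varkappa>0$,
\[
M\bar Y=\tilde M\tilde{\bar Y},\qquad MS(\omega)M^{\top}=\varkappa\,\tilde M\tilde S(\omega)\tilde M^{\top}\quad\text{for almost every }\omega>0.
\]
Then $f_I=\tilde f_I$, $P_E=\tilde P_E$, $P_I=\tilde P_I$, $Q=\tilde Q$ and $M=\tilde M$.
\end{theorem}

\begin{proof}
The matrices $G(i\omega)$ and $\tilde G(i\omega)$ are invertible almost everywhere. So $\omega_0$ is the lower edge of the observed spectrum, and it is the same for both networks. The set of $\omega\in(\omega_0,2\omega_0)$ with $p(2\pi/\omega)>0$ has positive measure. By (\ref{rank}), the vectors $MGA$ and $\tilde M\tilde GA$ are parallel almost everywhere on it. This is (\ref{hyp}) with $\nu=\tilde\mu$ and $X=\tilde M^{-1}M$. Theorem \ref{rigid} gives $M=\tilde M$ and $\mu=\tilde\mu$.

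It follows that $\bar Y=\tilde{\bar Y}$, $G=\tilde G$ and $S_0=\varkappa\tilde S_0$. The argument of Step 4 above, applied to (\ref{S0}), gives $p=\varkappa\tilde p$. Both are probability densities, so $p=\tilde p$.

It remains to show that $\bar Y$, $p$ and $\mu$ determine the distributions. We use a logarithmic derivative, as in Kotlarski's deconvolution lemma \cite{Kot}. Since $h=1/(1-e^{-T})$, the densities $p$ and $\mu$ determine $F(t)=\Ex\,e^{th}$ and $F_c(t)=\Ex[ke^{th};b=c]$ for all real $t$. Write $\hat Q(t)=\Ex\,e^{ta}$ and $F_0(t)=\Ex\,e^{tgk\bar Y_b}$. By independence,
\[
F=\hat QF_0,\qquad F_c(t)=\hat Q(t)\,f_c\int ke^{tgk\bar Y_c}P_c(dk),\qquad
\frac{F_0'}{F_0}=\frac{g\,(\bar Y_EF_E+\bar Y_IF_I)}{F}.
\]
The last identity and $F_0(0)=1$ determine $F_0$, hence $\hat Q$ and $Q$. As $\bar Y_c\ne0$, the function $F_c/\hat Q$ determines the measure $f_c\,k\,P_c(dk)$ on $(0,1]$. Dividing by $k$ gives $f_cP_c$, whose total mass is $f_c$.
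\end{proof}

The condition $\bar Y_c\ne0$ cannot be dropped. If $\bar Y_c=0$, then $p$ and $\mu$ depend on $P_c$ only through its mean.

We now turn (\ref{rel}) into a procedure for a single recording of $Y^N$ on $[0,L]$. As in \cite{source}, we take a known common current $a$. We also assume a known lower cutoff, $k\ge k_*>0$. By (A1), $P_E$ and $P_I$ then have bounded densities. The procedure has four steps.

\vskip .1cm
{\bf (i)} Choose an interval $\mathcal T=[T_-,T_+]\subset(0,\infty)$ that contains all the periods. Choose a compact interval $W\subset(0,4\pi/T_+)$ that contains the frequencies $2\pi/T$ of a positive fraction of the neurons. Such a $W$ exists whenever $T_+$ is less than twice the longest period. We treat these two intervals as prior information.

\vskip .1cm
{\bf (ii)} Fix a smooth taper $\phi\ge0$, supported in $(0,1)$, with $\int\phi^2=1$. Let $\hat Y$ be the average of $Y^N$ with weight $\phi(t/L)$, and compute
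\[
Z(\omega)=\sqrt{\frac N{2\pi L}}\int_0^L\phi(t/L)\,e^{-i\omega t}\,[Y^N(t)-\hat Y]\,dt,\qquad\omega\in W.
\]
The prefactor cancels in the next step, so $N$ need not be known.

\vskip .1cm
{\bf (iii)} For $\varepsilon>0$, let $\hat\mu$ be the minimizer, over real row vectors $\nu\in L^2(\mathcal T)$, of $\mathcal L(\nu)+\varepsilon\|\nu\|^2$, where
\begin{equation}
\label{loss}
\mathcal L(\nu)=\frac{\int_W|r_\nu Z|^2\,d\omega}{\int_W|Z|^2\,d\omega},\qquad
r_\nu(\omega)=\alpha(\omega)-\int_{\mathcal T}\alpha(\omega)K(i\omega,T)\,\nu(T)\,dT.
\end{equation}
If $Z=0$, set $\mathcal L=0$. This is a strictly convex quadratic problem.

\vskip .1cm
{\bf (iv)} With $\hat T_b(k)=T(a+gk\hat Y_b)$, estimate $f_bP_b$ on $[k_*,1]$ by
\[
\hat\pi_b(k)=\frac{s_b}{gk}\,\hat\mu_b(\hat T_b(k))\,|\hat T_b'(k)|,
\]
taken to be zero where $\hat T_b(k)$ is undefined or lies outside $\mathcal T$. Estimate $f_I$ by $\hat f_I=\int_{k_*}^1\hat\pi_I\,dk$.

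\begin{theorem}
\label{est}
Let the network start from an admissible state as in Sec.~\ref{noise}, with $Q=\delta_a$ and $k\ge k_*$, and let $\mathcal T$, $W$ be as in (i). For every $d>0$,
\[
\lim_{\varepsilon\to0}\ \limsup_{L\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\Big(|\hat f_I-f_I|+\sum_b\|\hat\pi_b-f_bP_b\|_{L^2(k_*,1)}>d\Big)=0.
\]
\end{theorem}

\begin{proof}
{\it The kernel.} On $W\times\mathcal T$ we have $0<\omega T<4\pi$. So the only pole of $K(i\omega,T)$ is at $T=2\pi/\omega$, and it is cancelled by the zero of $\alpha(\omega)A(T)$. The kernel in (\ref{loss}) is therefore continuous. Moreover $|\alpha(\omega)A(T)|\le C|1-e^{-(\sigma+i\omega)T}|$ for small $\sigma\ge0$. Dominated convergence then gives $r_\nu=\alpha\,[\Id-\chi_\nu(i\omega)]$ almost everywhere on $W$.

{\it The periodogram.} Let $\hat\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$. Each component of $Z(\omega)$ is the integral of the corresponding component of $\xi^N$ against
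\[
(2\pi L)^{-1/2}\,\phi(t/L)\left[e^{-i\omega t}-\hat\phi(L\omega)/\hat\phi(0)\right].
\]
We integrate the estimate of Theorem \ref{clt}(a) over $W$. It shows that, as $N\to\infty$, $Z$ converges in law in $L^2(W)$ to the same transform of $\xi$. It also gives $\hat Y\to\bar Y$ in probability.

Now let $L\to\infty$. The test function has integral zero, so $\xi_0$ drops out. The term with $\hat\phi(L\omega)$ is smaller than any power of $1/L$ on $W$. By Plancherel's theorem, the remainder in Theorem \ref{clt}(b) contributes $o(1)$ in mean square in $L^2(W)$. We may thus replace $Z$ by the tapered Fourier transform $Z_1$ of $\xi_1$. It is Gaussian, with
\[
\Ex\,Z_1(\omega)Z_1(\omega')^*=\frac L{2\pi}\int\hat\phi(L(\omega-\omega''))\,\overline{\hat\phi(L(\omega'-\omega''))}\,S(\omega'')\,d\omega''
\]
for all real $\omega,\omega'$. Since $S$ is bounded, this covariance is bounded and tends to $0$ if $\omega'\ne\omega$. If $\omega'=\omega$ it tends to $S(\omega)$ almost everywhere. Wick's formula and dominated convergence show that, for each continuous function $\Psi$ on $W$,
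\begin{equation}
\label{per}
\int_W\Psi\,ZZ^*\,d\omega\ \longrightarrow\ \int_W\Psi\,S\,d\omega
\end{equation}
in probability, as $N\to\infty$ and then $L\to\infty$.

{\it The minimizer.} When $\nu$ ranges over a ball, the functions $r_\nu$ form a relatively compact subset of $C(W)$. By (\ref{per}), $\mathcal L$ therefore converges in probability, uniformly on balls, to
\[
\mathcal L_\infty(\nu)=\int_Wr_\nu S\,r_\nu^*\,d\omega\Big/\int_W\mathrm{tr}\,S\,d\omega.
\]
The denominator is positive by the choice of $W$. Since $W\subset(0,2\omega_0)$, Eq.~(\ref{rel}) gives $r_\mu S=0$ on $W$. Hence $\mathcal L_\infty(\nu)=\langle\nu-\mu,\mathcal F(\nu-\mu)\rangle$ for a bounded, self-adjoint operator $\mathcal F\ge0$. If $\mathcal L_\infty(\nu)=0$, then by (\ref{rank}) condition (\ref{hyp}) holds with $X=\Id$ on a set of positive measure. So $\mathcal F$ is injective, by Theorem \ref{rigid}.

For fixed $\varepsilon$, comparison with $\nu=0$ gives $\varepsilon\|\hat\mu\|^2\le\sup_W|\alpha|^2$. Uniform convergence on this ball and strong convexity imply that $\hat\mu\to(\mathcal F+\varepsilon)^{-1}\mathcal F\mu$ in probability. By injectivity and the spectral theorem, this limit tends to $\mu$ in $L^2$ as $\varepsilon\to0$.

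Finally, by (\ref{mu}), step (iv) applied to $(\mu,\bar Y)$ returns $f_bP_b$. That step is continuous at $(\mu,\bar Y)$, because $\bar Y_b\ne0$ and dilations act continuously on $L^2$.
\end{proof}

\section{Conclusions and perspectives}
\label{concl}

Collective oscillations are not necessary for the global inverse problem. In an admissible asynchronous state, with known coupling and synaptic constants, the means and the limiting noise spectrum of two global signals determine the inhibitory fraction, both in-degree distributions and the distribution of the currents. For a known common current, the means and any band of frequencies in the lowest octave that carries noise are enough, and the reconstruction from the two fields is a linear problem. The coexistence of depression and facilitation, which complicates the direct problem, is what makes this inversion possible.

The results have definite limits. The size tends to infinity before the duration, and we prove no rate for the reconstruction. The kernel in (\ref{loss}) is analytic, so fine details of the distributions should be expected to be very sensitive to measurement errors. We have not tested the procedure numerically. Neurons that are silent or arbitrarily close to threshold are excluded by (A1). Admissibility is proved in the two cases of Proposition \ref{exist}; we have not verified it for the parameter values simulated in \cite{source}.

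Two questions seem natural. One is whether the power spectrum of a single global signal already suffices, which our argument does not decide. The other is whether the higher harmonics, unused in our procedure, can improve the conditioning enough for the analysis of experimental recordings.

\end{document}
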